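# How Much Order Do Dynamic Graph Neural Networks Need? A Classification for All Hereditary Snapshot Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The expressive power of Dynamic Graph Neural Networks (DyGNNs) can be measured by the $k$-dimensional Dynamic Weisfeiler–Lehman ($k$-DWL) tests. We determine, up to constant factors, the order $k$ needed to distinguish all dynamic graphs under any hereditary restriction on which events may occur simultaneously. Events are undirected and have no edge features, and node features are arbitrary. For $n\ge6$ nodes and up to $T\ge3$ timestamps, exactly four behaviors occur: the order is $1$, or lies between $2$ and $152$, or is $\Theta(\min\{n,T\})$, or is $\Theta(n)$. A fixed order suffices if and only if the restriction excludes twelve explicit six-node graphs. If the restriction is also closed under deleting events, or under disjoint unions, then either order $2$ suffices or no fixed order does.

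## 1 Introduction

DyGNNs learn from timestamped interactions. Wang et al. (2024) introduced the $k$-DWL tests to quantify their expressive power. They bounded message-passing DyGNNs by 1-DWL and designed HopeDGN, whose global variant matches 2-DWL. They left the design of models of still higher order as an open problem.

A direct implementation of order $k$ stores $n^k$ representations, so one should first ask what order is needed. On unrestricted inputs the answer is $\Theta(n)$, because a hard static graph (Cai et al., 1992) can be placed at a single timestamp. This says little about event streams, where the events sharing a timestamp often form something simple, such as a broadcast, a set of phone calls, or a few meetings. We call the graph of these events a *snapshot*. The accumulated graph can be arbitrary even if every snapshot is one edge.

We study every *hereditary* class of snapshots, meaning every class closed under deleting nodes. Even for static graphs, no classification of hereditary classes by WL dimension is known to us. Once three timestamps are allowed, the problem has a short answer, governed by one type of six-node configuration. Our contributions are as follows.

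- We prove that the required order has one of four growth rates, and give a combinatorial criterion for each (Theorem 1).
- We bound the order needed for an individual dynamic graph by an absolute constant plus a sum over its snapshots. A snapshot that avoids twelve six-node graphs contributes zero (Proposition 4).
- For hereditary classes closed under edge deletion or under disjoint unions, we show that 2-DWL already determines node pairs up to isomorphism whenever any fixed order suffices (Corollary 8).

## 2 Related Works

**Expressive power of DyGNNs.** Souza et al. (2022), Wałęga and Rawson (2025), and Heeg et al. (2025) compare temporal architectures with variants of 1-WL. Wang et al. (2024) and Sandfelder et al. (2026) study higher-order temporal hierarchies. Kammer et al. (2026) apply 2-WL to temporal exploration and suggest studying WL on restricted temporal graphs. These works do not classify the restrictions under which a given order is complete.

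**WL dimension.** Order 1 identifies static forests (Immerman and Lander, 1990), and bounded order identifies graphs excluding a fixed minor (Grohe, 2017). Such bounds do not survive the superposition of snapshots. Matchings and 5-cycles, which appear in our order-2 result, also appear in the description of graphs identified by 1-WL (Kiefer et al., 2015; Arvind et al., 2017). That 2-WL identifies properly edge-colored graphs is folklore.

The closest works are Fuhlbrück et al. (2021), who analyze 2-WL on color classes of size at most four, and Klin et al. (2014). The latter use constraint satisfaction to study definability on structures covered by an ordered sequence of copies of a fixed finite structure. Our snapshots and color classes can both have unbounded size.

**Techniques.** Our lower bounds adapt the construction of Cai et al. (1992). Our upper bounds use the clique–coclique inequality (see Godsil and Meagher, 2016) and the combination of duality with $\varepsilon$-nets due to Alon and Kleitman (1992). The Ramsey argument for VC dimension is in the style of Bousquet et al. (2015). Dahan et al. (2026) also combine VC dimension with node individualization, for approximate isomorphism.

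## 3 Preliminaries

**Dynamic graph.** A dynamic graph $\mathcal D$ has a finite node set $V$, a feature for each node, and a finite set of events $(\{u,v\},\tau)$ with $u\ne v$. We fix the current time and keep only earlier events. The *history* of a pair is its set of timestamps. The *snapshot* $S_\tau$ is the graph on $V$ formed by the events at time $\tau$. Isomorphisms preserve features and histories.

**DWL tests.** The 1-DWL test is color refinement with histories as edge labels. For $k\ge2$, the $k$-DWL test colors tuples $\mathbf s=(v_1,\dots,v_k)$. Each round appends to the color of $\mathbf s$ the multiset, over $w\in V$, of

$$\big(c(\mathbf s[1\leftarrow w]),\dots,c(\mathbf s[k\leftarrow w]),\ \mathrm{history}(w,v_1),\dots,\mathrm{history}(w,v_k)\big),$$

where $\mathbf s[i\leftarrow w]$ replaces the $i$-th entry by $w$. We initialize a tuple with its features and its pattern of equal entries, and always run until the coloring is stable. The test *identifies* $\mathcal D$ if it distinguishes $\mathcal D$ from every non-isomorphic dynamic graph.

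**Required order.** Let $\mathcal S$ be a nonempty class of graphs closed under isomorphism and induced subgraphs. A dynamic graph is *over* $\mathcal S$ if each snapshot, with isolated nodes removed, lies in $\mathcal S$. Let $\mathrm{ord}_{\mathcal S}(n,T)$ be the least $k\ge1$ such that $k$-DWL distinguishes all non-isomorphic dynamic graphs over $\mathcal S$ with at most $n$ nodes and at most $T$ distinct timestamps.

**Private neighbors.** For nodes $x,y$ of a graph, put $D(x,y)=N(x)\setminus(N(y)\cup\{y\})$. A graph is a *threshold graph* if, for all $x,y$, one of $D(x,y)$ and $D(y,x)$ is empty (Chvátal and Hammer, 1977).

## 4 Methods

We state the classification (Section 4.1), then the upper bounds (Section 4.2), the lower bounds (Section 4.3), and the results on the first two orders (Section 4.4). The propositions are proved in Appendix B.

### 4.1 Gadgets and the classification

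A **gadget** in a graph consists of two *parts*, $\{x,y\}$ and $\{a,a',b,b'\}$, on six distinct nodes, such that

$$a,a'\in D(x,y),\qquad b,b'\in D(y,x),\qquad \{a,a',b,b'\}\text{ induces a regular graph}.$$

A gadget remains a gadget in the complement graph. If the four-node part has degree at most one, the six nodes induce one of the following graphs.

| Edges on $\{a,a',b,b'\}$ | $x,y$ non-adjacent | $x,y$ adjacent |
|---|---|---|
| none | two 3-node paths, $2P_3$ | $2P_3$ with its centers joined |
| $aa',bb'$ | two triangles, $2K_3$ | $2K_3$ plus one edge |
| $ab,a'b'$ (or $ab',a'b$) | the 6-cycle | the 6-cycle with a long diagonal |

So a graph has no gadget exactly when it has none of these six graphs, and none of their six complements, as an induced subgraph.

A node **breaks** a gadget if it belongs to the gadget, or if it is adjacent to some but not all nodes of one part. Two gadgets are **independent** if no node of either breaks the other. Let $\nu(S)$ be the largest number of pairwise independent gadgets in $S$, and let $\nu(\mathcal S)=\sup_{S\in\mathcal S}\nu(S)$. Isolated nodes do not affect $\nu$, and threshold graphs have $\nu=0$.

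**Theorem 1.** *Let $\mathcal S$ be hereditary, $n\ge6$ and $T\ge3$.*

1. *If all graphs in $\mathcal S$ are threshold graphs, then $\mathrm{ord}_{\mathcal S}(n,T)=1$.*
2. *Otherwise, if $\nu(\mathcal S)=0$, then $2\le\mathrm{ord}_{\mathcal S}(n,T)\le152$.*
3. *If $1\le\nu(\mathcal S)<\infty$, then $\mathrm{ord}_{\mathcal S}(n,T)=\Theta(\min\{n,T\})$.*
4. *If $\nu(\mathcal S)=\infty$, then $\mathrm{ord}_{\mathcal S}(n,T)=\Theta(n)$.*

*The constant in the upper bound of case 3 depends on $\nu(\mathcal S)$. All other constants are absolute.*

### 4.2 Upper bounds

Call a gadget **aligned** if the node feature is constant on each of its two parts. The main step shows that aligned gadgets are the only source of unbounded order.

**Proposition 2.** *If no snapshot of $\mathcal D$ has an aligned gadget, then 152-DWL identifies $\mathcal D$.*

The proof shows that color classes with more than 51 nodes interact only through matchings and their complements. For smaller classes, an isomorphism on one class determines the isomorphism on every class that interacts with it nontrivially.

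Next, a graph either has many independent gadgets or has a few nodes that break all its gadgets.

**Proposition 3.** *There is a nondecreasing function $r$ with $r(0)=0$ such that every graph $S$ has a set of at most $r(\nu(S))$ nodes containing a breaker of every gadget of $S$.*

Marking these nodes gives a bound for arbitrary inputs.

**Proposition 4.** *Every dynamic graph is identified by $k$-DWL for $k=152+\sum_\tau r(\nu(S_\tau))$.*

### 4.3 Lower bounds

Every gadget can carry one bit of a parity equation, and independent gadgets can do so at the same timestamp.

**Proposition 5.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large even $h$. If $\mathcal S$ is hereditary and $\nu(\mathcal S)\ge1$, then there are two non-isomorphic dynamic graphs over $\mathcal S$, with $7h$ nodes and $3h$ timestamps, that $k$-DWL does not distinguish for any $k\le ch-1$. If $\nu(\mathcal S)=\infty$, three timestamps suffice.*

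### 4.4 The first two orders

**Proposition 6.** *If all snapshots of $\mathcal D$ are threshold graphs, then 1-DWL identifies $\mathcal D$. If a hereditary class $\mathcal S$ contains a non-threshold graph, then $\mathrm{ord}_{\mathcal S}(6,3)\ge2$.*

Theorem 1 follows from Propositions 4, 5 and 6, together with the trivial bounds $1\le\mathrm{ord}_{\mathcal S}(n,T)\le n$. For many classes we can also find the exact constant in case 2.

**Proposition 7.** *Suppose that in every snapshot of $\mathcal D$, any two nodes $x,y$ with equal features satisfy $\min\{|D(x,y)|,|D(y,x)|\}\le1$. If a pair $(u,v)$ of $\mathcal D$ and a pair $(u',v')$ of any $\mathcal D'$ have the same stable 2-DWL color, then some isomorphism $\mathcal D\to\mathcal D'$ maps $(u,v)$ to $(u',v')$.*

**Corollary 8.** *Let $\mathcal S$ be hereditary and closed under edge deletion or under disjoint unions. Then either 2-DWL determines all node pairs of dynamic graphs over $\mathcal S$ up to isomorphism, or $\mathrm{ord}_{\mathcal S}(n,T)=\Omega(\min\{n,T\})$.*

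**Connections with HopeDGN.** Global HopeDGN with injective components and enough layers matches 2-DWL (Wang et al., 2024, Proposition 5). Our initialization requires one additional input bit, indicating $u=v$. With this bit, the model is a complete pair encoder in the first alternative of Corollary 8. On these classes, raising the order to a larger constant never turns an incomplete test into a complete one.

## 5 Examples

| Allowed snapshots | Required order ($n\ge6$, $T\ge3$) |
|---|---|
| one star or one clique | $1$ |
| matchings | $2$ |
| at most $q$ events, $q\in\{2,3\}$ | $2$ |
| at most $q$ events, fixed $q\ge4$ | $\Theta(\min\{n,T\})$ |
| one complete bipartite graph | $\Theta(\min\{n,T\})$ |
| at most $q$ disjoint cliques, fixed $q\ge2$ | $\Theta(\min\{n,T\})$ |
| star forests, or maximum degree two, or disjoint cliques | $\Theta(n)$ |

The rows with a bound on events use the fact that a gadget has at least four edges, with equality for $2P_3$. The graph $K_{3,3}$ is a gadget. In a complete bipartite graph the nodes $x,y$ of a gadget lie on opposite sides, so every node breaks it. In a union of cliques, independent gadgets use disjoint pairs of cliques. The classes in the last row contain arbitrarily many disjoint copies of $2P_3$ or $2K_3$.

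## 6 Conclusions

For every hereditary class of undirected snapshots and every $T\ge3$, we have determined the required DWL order up to constant factors. The results concern stable colorings, and make no claim about depth or learnability.

Two questions remain. We have not determined the best constant in case 2, where we know no example requiring more than order 2. We have also not classified snapshots with directed or labeled events.

## References

- N. Alon, D. Kleitman. Piercing convex sets and the Hadwiger–Debrunner $(p,q)$-problem. *Adv. Math.*, 1992.
- V. Arvind, J. Köbler, G. Rattan, O. Verbitsky. Graph isomorphism, color refinement, and compactness. *Comput. Complexity*, 2017.
- B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.*, 1988.
- N. Bousquet, A. Lagoutte, Z. Li, A. Parreau, S. Thomassé. Identifying codes in hereditary classes of graphs and VC-dimension. *SIAM J. Discrete Math.*, 2015.
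- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- V. Chvátal, P. Hammer. Aggregation of inequalities in integer programming. *Ann. Discrete Math.*, 1977.
- A. Dahan, M. Grohe, D. Neuen, T. Novotný. Robust graph isomorphism, quadratic assignment and VC dimension. arXiv:2604.12584, 2026.
- F. Fuhlbrück, J. Köbler, O. Verbitsky. Identifiability of graphs with small color classes by the Weisfeiler–Leman algorithm. *SIAM J. Discrete Math.*, 2021.
- C. Godsil, K. Meagher. *Erdős–Ko–Rado Theorems: Algebraic Approaches*. Cambridge, 2016.
- M. Grohe. *Descriptive Complexity, Canonisation, and Definable Graph Structure Theory*. Cambridge, 2017.
- D. Haussler, E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.
- F. Heeg et al. Weisfeiler and Leman follow the arrow of time. arXiv:2505.24438, 2025.
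- L. Hella. Logical hierarchies in PTIME. *Inform. Comput.*, 1996.
- N. Immerman, E. Lander. Describing graphs: a first-order approach to graph canonization. *Complexity Theory Retrospective*, 1990.
- F. Kammer, S. Kiefer, J. Meintrup. Temporal exploration and rendezvous via Weisfeiler–Leman colorings. arXiv:2610.30123, 2026.
- S. Kiefer, P. Schweitzer, E. Selman. Graphs identified by logics with counting. *MFCS*, 2015.
- B. Klin, S. Lasota, J. Ochremiak, S. Toruńczyk. Turing machines with atoms, constraint satisfaction problems, and descriptive complexity. *CSL-LICS*, 2014.
- D. Sandfelder, M. Cucuringu, X. Dong. Temporal motif signatures for temporal graph neural networks. arXiv:2606.01176, 2026.
- A. Souza, D. Mesquita, S. Kaski, V. Garg. Provably expressive temporal graph networks. *NeurIPS*, 2022.
- P. Wałęga, M. Rawson. Expressive power of temporal message passing. *AAAI*, 2025.
- Z. Wang et al. Towards dynamic graph neural networks with provably high-order expressive power. arXiv:2410.01367, 2024.

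## Appendix A. Background on Weisfeiler–Lehman tests

Let $k\ge2$. After one round, the $k$-DWL color of a tuple determines the histories between its entries, because the equality patterns reveal the terms with $w=v_i$. From then on, the explicit history terms in the update are redundant. The stable coloring is therefore that of folklore $k$-WL on the structure with one edge relation per timestamp.

In the *bijective game* with $k+1$ pebble pairs, Spoiler lifts a pair and Duplicator chooses a bijection $f$ between the node sets. Spoiler then places the pair on some $(u,f(u))$. Duplicator wins if the pebbles always define a partial isomorphism.

A **cell** is a class of the stable node coloring. We use the following standard facts (Cai et al., 1992; Hella, 1996).

**(W1)** Two tuples of length at most $k$ have the same stable color if and only if Duplicator wins from them. Equivalently, they satisfy the same first-order formulas with counting quantifiers and $k+1$ variables. These formulas may refer to cells. For empty tuples, this characterizes when two graphs are not distinguished.

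**(W2)** Consequently, winning positions are cell-preserving partial isomorphisms. Restrictions of winning positions are winning, and a winning position extends to a winning position on any larger domain with at most $k+1$ nodes.

**(W3)** Within a cell, each pair color is a regular digraph, and the diagonal is one color. The adjacency matrices of these colors span an algebra closed under transposition.

Each snapshot is regular within a cell and biregular between two cells. If $\mathcal D'$ is not distinguished from $\mathcal D$, each cell $A$ has a counterpart $A'$, and all corresponding sizes and degrees agree. These last two statements also hold for $k=1$.

## Appendix B. Proofs of Propositions

Within a cell, or between two cells, a snapshot is **homogeneous** if it is complete or empty. It is **matched** if its edges or its non-edges there form a perfect matching.

Distinct cells are **linked** if some snapshot is not homogeneous between them. A **block** is the union of the cells in a connected component of this relation. All snapshots are homogeneous between cells of different blocks. To prove that two undistinguished graphs are isomorphic, it therefore suffices to find a cell-preserving isomorphism on each block.

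### B.1 Proof of Proposition 2

A *regular quadruple across* disjoint sets $P,Q$ consists of two nodes from each that together induce a regular graph. A graph is *co-bipartite* if its nodes can be covered by two cliques.

**Lemma 9.** *Suppose there is no regular quadruple across $P,Q$. If $P$ contains a triangle, then $Q$ is bipartite. If $P$ contains an independent triple, then $Q$ is co-bipartite.*

*Proof.* Fix a triangle in $P$. Let $bb'$ be an edge of $Q$, and let $X,X'$ be the neighborhoods of $b,b'$ in the triangle. Two common neighbors would give $K_4$. Two common non-neighbors would give $2K_2$. A node in each of $X\setminus X'$ and $X'\setminus X$ would give $C_4$.

Thus $X$ and $X'$ are nested, the smaller has at most one element, and the larger has at least two. The nodes with at least two neighbors in the triangle therefore form one side of a bipartition of $Q$. The second statement follows by complementation. ∎

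In Lemmas 10–12, we take $k=152$ and let $S$ be a snapshot of a dynamic graph satisfying the hypothesis of Proposition 2. Features are constant on cells, so no gadget has each of its parts inside a cell. The same holds in the complement of $S$.

**Lemma 10.** *If a cell $A$ has at least 52 nodes, then $S$ is homogeneous or matched within $A$.*

*Proof.* Work in $S[A]$, which is $d$-regular on $N$ nodes. Suppose it is neither homogeneous nor matched. After complementing if necessary, $2\le d\le(N-1)/2$. We show that $N\le51$.

Regularity gives $|D(x,y)|=|D(y,x)|$. Let $p$ be the maximum of these numbers. Each neighbor of $x$ has $N-1-d$ non-neighbors, so $\sum_{y\ne x}|D(x,y)|=d(N-1-d)$. Hence $p\ge d-d^2/(N-1)$, which gives

$$d\le2p,\qquad\text{and}\qquad N-1\le\frac{d^2}{d-p}\ \text{ if }p<d.\tag{1}$$

*Case $d\le5$.* Let $J=K_3$ if there is a triangle, and $J=P_3$ otherwise. By (W1), every node lies in the same number $s>0$ of induced copies of $J$, so there are $Ns/3$ copies. One copy and its neighbors occupy at most $3d-1$ nodes. Every copy meets these nodes, since $2K_3$ and $2P_3$ are gadgets. Thus $N\le3(3d-1)\le42$.

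*Case $d\ge6$ and $p\le5$.* By (1), $d\le10$ and $N\le1+d^2/(d-5)\le37$.

*Case $p\ge6$.* Write $x\to y$ if $|D(x,y)|=p$ and $D(x,y)$ contains a triangle. By Lemma 9, $D(y,x)$ is then bipartite. It therefore contains an independent triple, so $D(x,y)$ is co-bipartite.

Such a pair exists. Indeed, a set $D(x,y)$ of size $p\ge6$ contains a triangle or an independent triple. In the latter case $D(y,x)$ is co-bipartite, and so contains a triangle.

Fix $x\to y$. The relation $\to$ is definable with five variables, and $x,y$ have the same color. By (W1), there is a node $z$ with $y\to z$. The bipartite set $D(y,x)$ and the co-bipartite set $D(y,z)$ share at most four nodes, and both lie in $N(y)$. Thus $d\ge2p-4>p$, and (1) gives

$$N\le1+4p+\frac{(2p-d)^2}{d-p}\le1+4p+\frac{16}{p-4}.\tag{2}$$

Adding $x$ to a largest clique of $D(x,y)$ gives a clique $K$. Adding $x$ to a largest independent set of $D(y,x)$ gives an independent set $I$. Both have at least $p/2+1$ nodes.

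We recall the proof of the clique–coclique inequality $|K||I|\le N$. Project $\mathbf 1_K\mathbf 1_K^\top$ and $\mathbf 1_I\mathbf 1_I^\top$ orthogonally onto the algebra in (W3). This averages their entries over each color and gives symmetric matrices $X,Y$.

These matrices are positive semidefinite. If $E$ projects onto the negative eigenspaces of $X$, then $E$ is a polynomial in $X$ and lies in the algebra. So $\operatorname{tr}(XE)=\mathbf 1_K^\top E\mathbf 1_K\ge0$, which forces $E=0$. The same argument applies to $Y$.

Off the diagonal, $X$ is supported on edges and $Y$ on non-edges, so $\operatorname{tr}(XY)=|K||I|/N$. The all-ones vector is an eigenvector of both, with eigenvalues $|K|^2/N$ and $|I|^2/N$. Hence $\operatorname{tr}(XY)\ge|K|^2|I|^2/N^2$, and the inequality follows.

Combining $(p/2+1)^2\le N$ with (2) gives $p(p-12)(p-4)\le64$. Thus $6\le p\le12$, and (2) gives $N\le51$. ∎

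**Lemma 11.** *If $A\ne B$ are cells and $|B|\ge52$, then $S$ is homogeneous or matched between them.*

*Proof.* Suppose it is not homogeneous. By Lemma 10 and complementation, assume that $S[B]$ has degree at most one.

For all $x\in A$, let $M(x)$ be the set of neighbors of $x$ in $B$. If these sets have more than $|B|/2$ elements, use non-neighbors instead. The sets have a common size $\delta$ with $1\le\delta\le|B|/2$, and each node of $B$ lies in a fraction $\delta/|B|$ of them. Therefore

$$\frac1{|A|}\sum_{y\in A}|M(x)\setminus M(y)|=\delta\Big(1-\frac{\delta}{|B|}\Big).\tag{3}$$

The sets $M(x)\setminus M(y)$ and $M(y)\setminus M(x)$ have equal size, and there is no regular quadruple across them. Suppose their size is at least five. Choose a non-adjacent pair in the first and delete its neighbors from the second. At least three nodes remain, and they include a non-adjacent pair. This gives an independent quadruple, a contradiction. So (3) is at most four, and $|B|\ge52$ implies $\delta\le4$.

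Suppose $\delta\ge2$, and fix distinct $a,a'\in M(x)$. The set $M(x)$ together with the neighbors of $a,a'$ in $B$ has at most six nodes. Since $6\delta<|B|$, some $M(y)$ avoids all of them. As $x,y$ have the same color, $M(y)$ contains distinct $b,b'$ that are adjacent if and only if $a,a'$ are. These six nodes form an aligned gadget, a contradiction.

Hence $\delta=1$ and $M$ defines a surjection $A\to B$. So $|A|\ge|B|\ge52$. Exchanging the cells gives $|B|\ge|A|$, and $M$ is a bijection. ∎

**Lemma 12.** *Let $A,B$ be linked cells with at most 51 nodes each. An automorphism of $\mathcal D[A\cup B]$ that fixes $A$ pointwise is the identity.*

*Proof.* Let $S$ be non-homogeneous between $A$ and $B$. By (W1) and (W2), the group of cell-preserving automorphisms of $\mathcal D[A\cup B]$ is transitive on $B$. Let $\Gamma$ be its normal subgroup fixing $A$ pointwise, and suppose $\Gamma\ne1$. By normality, the $\Gamma$-orbits in $B$ induce isomorphic regular subgraphs of $S$, each with at least two nodes.

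By biregularity, some $x,y\in A$ have different neighborhoods of equal size in $B$. These neighborhoods are unions of $\Gamma$-orbits. Choose orbits $Z\subseteq D(x,y)$ and $Z'\subseteq D(y,x)$ in $B$. There is no regular quadruple across $Z,Z'$, and the bipartite graph between them is regular, say of degree $j$.

Since $S[Z]\cong S[Z']$, Lemma 9 shows that $Z$ has no triangle and no independent triple. Thus $|Z|=2$, or $S[Z]$ is $C_4$, $2K_2$ or $C_5$. Each case gives a contradiction.

*Two nodes.* The set $Z\cup Z'$ is itself a regular quadruple.

*Four nodes.* There are three possibilities.

- If $j\in\{0,4\}$, an edge in each orbit gives a regular quadruple.
- If $j\in\{1,3\}$, the cross edges or cross non-edges define a bijection $Z\to Z'$. Either both orbits have four edges or both have four non-edges, out of six pairs. So some pair is mapped to a pair of the same kind, which gives a regular quadruple.
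- If $j=2$, the cross graph is an 8-cycle or two 4-cycles. Two nodes of $Z$ then have complementary neighborhoods in $Z'$. Together with $Z'$ they form a gadget inside $B$.

*Five nodes.* The elements of $\Gamma$ acting as rotations on both 5-cycles form a subgroup containing all squares. It acts nontrivially on each cycle. Since a group is not the union of two proper subgroups, some element rotates both cycles nontrivially.

Use that element to index the nodes as $z_i,z'_i$ for $i\in\mathbb Z_5$. Then $z_i\sim z'_l$ if and only if $l-i\in C$, for some $C\subseteq\mathbb Z_5$. Every subset of $\mathbb Z_5$ satisfies $C=c-C$ for some $c$, since it or its complement has at most two elements. So $z_i\mapsto z_{-i}$, $z'_l\mapsto z'_{c-l}$ is an automorphism of $S[Z\cup Z']$. It reverses one edge of each 5-cycle, and the ends of these two edges form a regular quadruple. ∎

**Lemma 13.** *Let $k\ge2$, and suppose $k$-DWL does not distinguish $\mathcal D$ from $\mathcal D'$. Consider a block in which every snapshot is homogeneous or matched within each cell and between any two cells. This block has a cell-preserving isomorphism to its counterpart. The isomorphism can be chosen to map a given pair to any pair of the same color.*

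*Proof.* Each non-homogeneous case gives a bijection $m_{\tau,A,B}:A\to B$, with $A=B$ allowed. We use the edges if both edges and non-edges form matchings. The inverse of this map is $m_{\tau,B,A}$. Corresponding maps exist in $\mathcal D'$, and a cell-preserving bijection is an isomorphism exactly when it commutes with them.

The *strand* of $u$ is the set of nodes $w(u)$, where $w$ ranges over compositions of these maps. The statement $w(u)=v$ is expressible with three variables. If $u,u'$ have the same color, then (W1) gives

$$w_1(u)=w_2(u)\iff w_1(u')=w_2(u').$$

So $w(u)\mapsto w(u')$ is a bijection of strands that commutes with the maps.

Every strand meets every cell of the block. Hence all strands in the two blocks are isomorphic, and there are equally many on each side. Pair them up.

Finally, if $(u,v)$ and $(u',v')$ have the same color, then $w(u)=v$ exactly when $w(u')=v'$. We may therefore prescribe both $u\mapsto u'$ and $v\mapsto v'$, whether $u,v$ lie in one strand or in two. ∎

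*Proof of Proposition 2.* Suppose 152-DWL does not distinguish $\mathcal D$ from $\mathcal D'$, and consider a block. If one of its cells has at least 52 nodes, then Lemma 11 shows that all do. Lemmas 10, 11 and 13 then give the required isomorphism.

Otherwise any three of its cells have at most $153=k+1$ nodes in total. Fix a cell $A_0$ and a winning position $f_0$ with domain $A_0$. For each cell $B$ of the block, let $F_B$ be the set of bijections $g:B\to B'$ such that $f_0\cup g$ is winning. By (W2), $F_B$ is nonempty.

We claim that each $F_B$ has exactly one element. This holds for $A_0$. Suppose $F_A=\{f_A\}$ and $B$ is linked to $A$. For $g\in F_B$, extend $f_0\cup g$ to a winning position on $A_0\cup B\cup A$. Its restriction to $A$ lies in $F_A$, so $f_A\cup g$ is an isomorphism on $A\cup B$. Two choices of $g$ thus differ by an automorphism fixing $A$ pointwise, and they coincide by Lemma 12. The claim follows by connectivity.

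Write $F_B=\{f_B\}$. For any two cells $B,C$ of the block, extending $f_0$ to $A_0\cup B\cup C$ shows that $f_B\cup f_C$ is a partial isomorphism. Hence $\bigcup_B f_B$ is an isomorphism of the block. ∎

### B.2 Proof of Proposition 3

Let $\nu=\nu(S)\ge1$. For a gadget $g$, let $\mathrm{Br}(g)$ be the set of nodes that break it.

*A fractional solution.* Take any probability distribution on gadgets. Among $\nu+1$ i.i.d. samples, some sample contains a breaker of another. There are $\nu(\nu+1)$ ordered pairs of samples. So, for two samples, a uniformly random node of the second breaks the first with probability at least

$$\varepsilon=\frac1{6\nu(\nu+1)}.$$

Thus, for every distribution on gadgets, some node breaks a random gadget with probability at least $\varepsilon$. By the minimax theorem, there is a distribution $\mu$ on nodes with $\mu(\mathrm{Br}(g))\ge\varepsilon$ for all $g$.

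*Bounded VC dimension.* Let $R(s)$ be the diagonal Ramsey number, and put $q=R(2\nu+2)$. We claim that the neighborhoods of $S$ shatter no set of size $d_0=R(2q)$.

Such a set would contain a clique or independent set $W$ of size $2q$. Split $W$ into $q$ pairs, and choose $z_i$ whose neighborhood in $W$ is the $i$-th pair. The nodes $z_i$ are distinct. They lie outside $W$, since a node of $W$ has $0$ or $2q-1$ neighbors in $W$.

Some $2\nu+2$ of the $z_i$ form a clique or an independent set. Group these into pairs. Each such pair forms a gadget with its four neighbors in $W$, and these $\nu+1$ gadgets are pairwise independent. This contradiction proves the claim.

Each set $\mathrm{Br}(g)$ is a fixed Boolean combination of six neighborhoods and six singletons. By the Sauer–Shelah lemma, these sets have at most $(s+1)^{6d_0+6}$ traces on any $s$ nodes. Their VC dimension $d_1$ is therefore bounded in terms of $\nu$.

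*Rounding.* The $\varepsilon$-net theorem (Haussler and Welzl, 1987) states that, in a finite set system of VC dimension at most $d_1$, all sets of $\mu$-measure at least $\varepsilon$ can be met by a number of points depending only on $d_1$ and $\varepsilon$. This gives $r(\nu)$, which we may take to be nondecreasing. ∎

### B.3 Proof of Proposition 4

Let $U$ be the union of the sets given by Proposition 3 for all snapshots. Extend the features so that each node of $U$ has a unique label and every node records its history with each node of $U$. Every gadget has a breaker in $U$, so no gadget is aligned with the new features.

Suppose $(152+|U|)$-DWL does not distinguish $\mathcal D$ from $\mathcal D'$. Choose a winning position with domain $U$, and use its image to extend the features of $\mathcal D'$ in the same way. With those pebbles left in place, Duplicator wins the 153-pebble game on the two graphs with extended features. Proposition 2 gives $\mathcal D\cong\mathcal D'$. ∎

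### B.4 Proof of Proposition 5

Let $H$ be a connected cubic expander on $h$ vertices (Bollobás, 1988). Let $H^*$ be its subdivision. The vertices of $H^*$ are the vertices and edges of $H$, and its edges are the $3h$ incidences $(v,e)$. By expansion, there is an absolute $c>0$ such that deleting any set $X$ of at most $ch$ vertices from $H^*$ leaves a component $L(X)$ containing more than half of all its vertices.

*Construction.* Each vertex of $H^*$ receives a group of nodes with its own feature. For a vertex $v$ of $H$, the group $M_v$ consists of the four even subsets of the edges at $v$. For an edge $e$, the group $E_e$ is a copy of $\mathbb F_2$. There are $7h$ nodes in total.

Partition the incidences into matchings of $H^*$, one for each timestamp. If $\nu(\mathcal S)=\infty$, use three matchings, which is possible by König's edge-coloring theorem. Otherwise use $3h$ single incidences.

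For a matching of size $m$, take a graph in $\mathcal S$ induced by $m$ independent gadgets. Place one gadget on $E_e\cup M_v$ for each incidence $(v,e)$ of the matching, so that $Y\in M_v$ is adjacent to the bit $[e\in Y]$ of $E_e$. By independence, groups belonging to different gadgets are joined completely or not at all in this snapshot. Call the resulting dynamic graph $\mathcal D$.

For an incidence $i=(v,e)$, obtain $\mathcal D_i$ by exchanging the two nodes of $E_e$ in the snapshot containing $i$. Both $\mathcal D$ and $\mathcal D_i$ are over $\mathcal S$.

*Non-isomorphism.* An isomorphism $\mathcal D\to\mathcal D_i$ preserves groups, so it adds a bit $x_e$ on each $E_e$. The image of $\emptyset\in M_v$ is an even set. Therefore

$$\sum_{e\ni v}\big(x_e+[(v,e)=i]\big)=0\quad\text{in }\mathbb F_2.$$

Summing over $v$ gives $1=0$, a contradiction.

*Moving the exchange.* If distinct incidences $j,j'$ share a vertex of $H^*$, there is an isomorphism $\mathcal D_j\to\mathcal D_{j'}$ that moves only the nodes of that group. On $E_e$, swap the two bits. On $M_v$, for $j=(v,e)$ and $j'=(v,e')$, apply $Y\mapsto Y\triangle\{e,e'\}$.

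The latter map preserves the edges inside $M_v$ in every snapshot. Indeed, a regular graph on four nodes is a union of perfect matchings, and each of these is invariant under the Klein four-group. Complete and empty connections between groups are also preserved.

*Duplicator's strategy.* Let $k+1\le ch$, and play on $\mathcal D$ and $\mathcal D_i$. Duplicator maintains an isomorphism $\varphi:\mathcal D_j\to\mathcal D_i$ that agrees with the pebbles, where $j$ is an edge of $L(X)$ and $X$ is the set of pebbled groups. Since $\mathcal D$ and $\mathcal D_j$ agree on the pebbled groups, the position is a partial isomorphism. Initially $j=i$ and $\varphi$ is the identity.

Lifting a pebble preserves this invariant. For each group $C$, choose an edge $j_C$ of $L(X\cup\{C\})\subseteq L(X)$. Moving the exchange inside $L(X)$ gives an isomorphism $\varphi_C:\mathcal D_{j_C}\to\mathcal D_i$ that agrees with the remaining pebbles. Duplicator plays the bijection that equals $\varphi_C$ on each group $C$. If Spoiler pebbles a node of $C$, then $\varphi_C$ restores the invariant. By (W1), the graphs are not distinguished. ∎

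### B.5 Proof of Proposition 6

Nodes $x,y$ in the same 1-DWL cell have equal degree in every snapshot, so $|D(x,y)|=|D(y,x)|$. If the snapshots are threshold graphs, both sets are empty. Every transposition within a cell is then an automorphism, so all snapshots are homogeneous within and between cells. Any cell-preserving bijection to an undistinguished graph is therefore an isomorphism.

A non-threshold graph contains nodes $x,y,a,b$ with $a\in D(x,y)$ and $b\in D(y,x)$. Take three node pairs $B_i$, $i\in\mathbb Z_3$, each with its own feature. At time $i$, place the induced graph on these four nodes so that $\{x,y\}=B_i$ and $\{a,b\}=B_{i+1}$.

The edges between the pairs form three matchings. We can arrange them as two triangles or as one 6-cycle. The resulting dynamic graphs are non-isomorphic. In both, the feature partition is already stable, with the same histories and degrees, so 1-DWL does not distinguish them. ∎

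### B.6 Proofs of Proposition 7 and Corollary 8

*Proof of Proposition 7.* By (W1), 2-DWL does not distinguish $\mathcal D$ from $\mathcal D'$. Use its cells. In every snapshot, nodes $x,y$ of one cell satisfy $|D(x,y)|=|D(y,x)|\le1$.

Within a cell of size $N$ and degree $d$, the count in Lemma 10 gives $d(N-1-d)\le N-1$. So the snapshot is homogeneous, matched, or a 5-cycle there.

Between two cells $A,B$ on which a snapshot is not homogeneous, identity (3) gives $\delta(1-\delta/|B|)<1$, because the term $y=x$ is zero. Since $\delta\le|B|/2$, this forces $\delta=1$ and $|A|\ge|B|$. By symmetry the sizes are equal, so the snapshot is matched.

Lemma 13 now handles every block, unless some snapshot induces a 5-cycle on a cell $A$ of the block. In that case, compose matchings to obtain a bijection $f_B:A\to B$ for every cell $B$ of the block. Define $f'_B$ by the same compositions in $\mathcal D'$.

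The relations "$f_B(a)$ and $f_C(b)$ interact at time $\tau$" are definable with three variables. Hence any bijection $g:A\to A'$ that preserves pair colors extends to an isomorphism of the block, by taking $f'_B\,g\,f_B^{-1}$ on $B$. By (W3), there are two cases.

- The colors on $A$ are the diagonal, the 5-cycle and its complement. Then any isomorphism of the two 5-cycles serves as $g$.
- Some off-diagonal color is a permutation. Its cycles have equal length by (W1), so it is a directed 5-cycle, and its powers are exactly the colors. Any isomorphism of the two directed cycles serves as $g$.

In both cases, $g$ can map a given pair to any pair of the same color. If $u\in B$ and $v\in C$ lie in this block, apply this to $(f_B^{-1}(u),f_C^{-1}(v))$ and its counterpart, which have the same color by (W1). If $u,v$ lie in different blocks, prescribe their images separately. ∎

*Proof of Corollary 8.* If $\nu(\mathcal S)\ge1$, apply Proposition 5. Suppose $\nu(\mathcal S)=0$.

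If $\mathcal S$ is closed under edge deletion, two nodes with two private neighbors each would put the gadget $2P_3$ in $\mathcal S$. If $\mathcal S$ is closed under disjoint unions, a node with two neighbors would put $2P_3$ or $2K_3$ in $\mathcal S$. In either case, every dynamic graph over $\mathcal S$ satisfies the hypothesis of Proposition 7. ∎
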